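\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pd}{\mathcal{P}_{\mathsf{diag}}}
\newcommand{\Po}{\mathcal{P}_{\mathsf{off}}}
\newcommand{\wt}{\widetilde}

\title{Subspace Estimation via a Sparse Majorant:\\
A Short Proof of $\ell_{2,\infty}$ Guarantees for Unbalanced Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the column space of a low-rank $d_1\times d_2$ matrix from a noisy random subset of its entries, with no restriction on the aspect ratio. Cai, Li, Chi, Poor and Chen proved spectral and $\ell_{2,\infty}$ error bounds for the leading eigenvectors of the diagonal-deleted Gram matrix, using leave-one-out and leave-two-out estimates. We give a short proof of their theorem that needs no auxiliary estimates and no counting of paths. We expand the eigenvector equation as a Neumann series. The moments of each term are dominated by those obtained when the noise is replaced by a sparse \emph{nonnegative} Bernoulli matrix, and for that matrix it is enough to bound row sums. The argument proves the theorem in full. It also removes the squared condition number in front of the $\ell_{2,\infty}$ bound and weakens the hypotheses.
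\end{abstract}

\noindent\textbf{Keywords:} spectral method, diagonal deletion, missing data, entrywise eigenvector analysis, moment comparison

\section{Introduction}

Let $A^\star\in\mathbb{R}^{d_1\times d_2}$ have low rank, and suppose that the available data are
\[
A_{ij}=A^\star_{ij}+N_{ij},\qquad (i,j)\in\Omega,
\]
where $\Omega$ is a random set of positions and the $N_{ij}$ are noise variables. The task is to estimate the column space of $A^\star$. When $d_2$ is much larger than $d_1$, this can be done from data that are far too sparse or noisy to determine $A^\star$ itself.

\paragraph{Motivation.}
Matrices of this shape arise from unfolded tensors, from large samples of partially observed vectors, and from bipartite networks with one small side. In these problems one often needs every row of the estimated basis to be accurate. The main theorem of Cai, Li, Chi, Poor and Chen \cite[Theorem~1]{CLCPC} gives such a guarantee for the Gram matrix with its diagonal deleted. Its proof is long because the eigenvectors depend on the noise through both the rows and the columns of the data. To separate these dependencies, \cite{CLCPC} introduces $d_1$ leave-one-out and $d_1d_2$ leave-two-out eigenproblems, and the complete argument takes fourteen lemmas.

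\paragraph{Contributions.}
We replace that analysis with one observation. If $X$ is centered, $\Ex X^2\le s^2$ and $|X|\le b$, where $0<s\le b$, then
\begin{equation}\label{eq:scalar}
|\Ex X^t|\le \Ex (b\xi)^t\qquad\text{for } t=0,1,2,\dots,\qquad \xi\sim\mathsf{Bernoulli}(s^2/b^2).
\end{equation}
Indeed, this is trivial for $t\le1$, and for $t\ge2$ the right side equals $s^2b^{t-2}$. So, to bound the moments of a polynomial in independent noise variables, we may replace each variable by a copy of $b\xi$ and each coefficient by its absolute value. After this replacement there is no cancellation left to exploit. We bound matrix products by multiplying maximal row sums, which is legitimate however the factors depend on each other. If $b$ is the largest noise magnitude that the model permits, the Bernoulli matrix is so sparse that its row sums give the rate in \cite{CLCPC}, including the logarithms.

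Apart from elementary probability and linear algebra, the only tool is the matrix Bernstein inequality. We apply it only to the product of the noise with a deterministic matrix.

\paragraph{Paper organization.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the theorem and compares it with earlier results. Section~\ref{sec:app} gives an application, and Section~\ref{sec:related} describes the origins of the ideas we use. Section~\ref{sec:analysis} and Appendix~\ref{app} together contain the whole proof. Section~\ref{sec:discussion} has closing remarks.

\section{Problem formulation}\label{sec:model}

\subsection{Models}

We work in the setting of \cite{CLCPC}.

\paragraph{Low-rank matrix.}
The matrix $A^\star$ has rank $r$ and compact singular value decomposition $A^\star=U^\star\Sigma^\star V^{\star\top}$, with singular values $\sigma_1^\star\ge\dots\ge\sigma_r^\star>0$. Put
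\[
\kappa:=\sigma_1^\star/\sigma_r^\star,\qquad d:=\max\{d_1,d_2\},\qquad n:=\min\{\sqrt{d_1d_2},\,d_2\}.
\]

\paragraph{Incoherence.}
Let $\mu:=\max\{\mu_0,\mu_1,\mu_2\}$, where
\[
\mu_0:=\frac{d_1d_2\max_{i,j}|A^\star_{ij}|^2}{\|A^\star\|_{\mathrm F}^2},\qquad
\mu_1:=\frac{d_1}{r}\|U^\star\|_{2,\infty}^2,\qquad
\mu_2:=\frac{d_2}{r}\|V^\star\|_{2,\infty}^2 .
\]
Each of these is at least $1$.

\paragraph{Random sampling and random noise.}
We set $A_{ij}:=0$ for $(i,j)\notin\Omega$.

\begin{assumption}\label{as:sampling}
The indicators $\delta_{ij}:=\mathbf 1\{(i,j)\in\Omega\}$ are independent $\mathsf{Bernoulli}(p)$ variables.
\end{assumption}

\begin{assumption}\label{as:noise}
The $N_{ij}$ are independent of each other and of $\Omega$, with $\Ex N_{ij}=0$ and $\Ex N_{ij}^2\le\sigma^2$. For each $(i,j)$, either
\emph{(a)} $|N_{ij}|\le B$, or
\emph{(b)} $N_{ij}$ is symmetric and $\mathbb P\{|N_{ij}|>B\}\le c_{\mathrm r}d^{-12}$.
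Here
\begin{equation}\label{eq:spike}
B^2\le C_{\mathrm r}\,\sigma^2\,\frac{np}{\log d},
\end{equation}
and $c_{\mathrm r},C_{\mathrm r}>0$ are fixed constants.
\end{assumption}

\paragraph{Goal.}
We want to recover $U^\star$ from $A$, up to an orthogonal transformation.

\subsection{Notation}

For a matrix $X$, we write $\|X\|$ and $\|X\|_{\mathrm F}$ for the spectral and Frobenius norms, $X_{i,:}$ for the $i$-th row, and $|X|$ for the matrix of absolute values. Let $\|X\|_{2,\infty}:=\max_i\|X_{i,:}\|_2$ and $\|X\|_{1,\infty}:=\max_i\sum_j|X_{ij}|$. We shall use
\begin{equation}\label{eq:norms}
\|XY\|_{2,\infty}\le\|X\|_{2,\infty}\|Y\|,\qquad
\|XY\|_{2,\infty}\le\|X\|_{1,\infty}\|Y\|_{2,\infty}.
\end{equation}
The diagonal and off-diagonal parts of a square matrix are $\Pd(X)$ and $\Po(X)$. For a random variable $S$, let $\|S\|_{L^m}:=(\Ex|S|^m)^{1/m}$. The constants in $\lesssim$ and $O(\cdot)$ depend at most on $c_{\mathrm r}$ and $C_{\mathrm r}$.

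\section{Main results}\label{sec:main}

\subsection{Algorithm: diagonal deletion}

Form the matrix
\[
G:=\Po\big(p^{-2}AA^\top\big).
\]
Let $\Lambda$ be the diagonal matrix of its $r$ largest eigenvalues in decreasing order, and let $U\in\mathbb R^{d_1\times r}$ contain corresponding orthonormal eigenvectors. The estimates are $U$ and $\Sigma:=\Lambda^{1/2}$. This is Algorithm~1 of \cite{CLCPC}.

\subsection{Theoretical guarantees}

Let $R$ minimize $\|UQ-U^\star\|_{\mathrm F}$ over orthogonal $r\times r$ matrices $Q$, and define
\begin{equation}\label{eq:err}
\Err:=\frac{\mu\kappa^2r\log d}{\sqrt{d_1d_2}\,p}
+\sqrt{\frac{\mu\kappa^4r\log d}{d_2p}}
+\frac{\sigma^2}{\sigma_r^{\star2}}\frac{\sqrt{d_1d_2}\log d}{p}
+\frac{\sigma\kappa}{\sigma_r^\star}\sqrt{\frac{d_1\log d}{p}}
+\frac{\mu_1\kappa^2r}{d_1}.
\end{equation}
This is the quantity $\Err_{\mathsf{general}}$ of \cite{CLCPC}.

\begin{theorem}\label{thm:main}
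Let Assumptions~\ref{as:sampling} and~\ref{as:noise} hold, and suppose that $\Err\le c$ for a sufficiently small constant $c>0$. With probability at least $1-O(d^{-10})$,
\begin{subequations}\label{eq:claims}
\begin{align}
\|UR-U^\star\|&\lesssim\Err,\label{eq:claim-op}\\
\|UR-U^\star\|_{2,\infty}&\lesssim\sqrt{\frac{\mu r}{d_1}}\;\Err,\label{eq:claim-row}\\
\|\Sigma-\Sigma^\star\|&\lesssim\sigma_r^\star\,\Err.\label{eq:claim-spec}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}\label{rem:full}
When $p=1$, the first two terms of \eqref{eq:err} can be omitted from the bounds \eqref{eq:claims}, as in \cite{CLCPC}. See the end of Section~\ref{sec:setup}.
\end{remark}

\paragraph{Comparison with prior results.}
\begin{itemize}
\item Theorem~1 of \cite{CLCPC} asserts \eqref{eq:claims}, with an extra factor $\kappa^2$ in \eqref{eq:claim-row}, under the conditions
\begin{gather*}
p\ge c_0\max\Big\{\frac{\mu\kappa^4r\log^2d}{\sqrt{d_1d_2}},\frac{\mu\kappa^8r\log^2d}{d_2}\Big\},\qquad
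r\le\frac{c_2d_1}{\mu_1\kappa^4},\\
\frac{\sigma}{\sigma_r^\star}\le c_1\min\Big\{\frac{\sqrt p}{\kappa(d_1d_2)^{1/4}\sqrt{\log d}},\frac1{\kappa^3}\sqrt{\frac p{d_1\log d}}\Big\},
\end{gather*}
where $c_0$ is large and $c_1,c_2$ are small. These conditions force $d\ge1/c_2\ge3$. Substituting them term by term into \eqref{eq:err} gives
\[
\kappa^2\Err\le c_0^{-1}+c_0^{-1/2}+c_1^2+c_1+c_2 .
\]
Hence Theorem~\ref{thm:main} contains that result.

\item The closest alternative analysis that we know is due to Zhou and Chen \cite{ZC}. They study a different estimator, whose guarantees do not deteriorate with $\kappa$. Their proof, like ours, controls the rows of powers of the off-diagonal noise Gram matrix applied to suitable test matrices. It does so by an induction on the power that tracks row and column bounds together and deletes parts of the noise \cite[Appendix~B.4]{ZC}. For $p=1$ and bounded $\kappa$, their $\ell_{2,\infty}$ theorem requires $\sigma_r^\star/\sigma$ to be larger by a factor $r\sqrt{\log d}$, and $B/\sigma$ to be smaller by a factor $\sqrt{\log d}$, than Theorem~\ref{thm:main} does. Lemma~\ref{lem:powers} below bounds each power directly and loses neither factor.

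\item Abbe, Fan and Wang \cite{AFW} give an $\ell_p$ theory for the same diagonal-deleted matrix. Their conditions are expressed through a sub-Gaussian proxy for the noise. Under sparse sampling this proxy can be much larger than the variance, which is what enters \eqref{eq:err}.
\end{itemize}

\section{A consequence for community recovery}\label{sec:app}

The generality of \eqref{eq:spike} matters for sparse graphs, where the noise is skewed and occasionally very large. To illustrate, we rederive the exact recovery guarantee of \cite[Corollary~3]{CLCPC}. Fix labels $x\in\{\pm1\}^{d_1}$ and $y\in\{\pm1\}^{d_2}$. Join $i$ to $j$ independently, with probability $q_{\mathsf{in}}$ if $x_i=y_j$ and $q_{\mathsf{out}}<q_{\mathsf{in}}$ otherwise. Let $A$ be the biadjacency matrix with $(q_{\mathsf{in}}+q_{\mathsf{out}})/2$ subtracted from every entry.

\begin{corollary}
Suppose that $d_1\ge C$ and $(q_{\mathsf{in}}-q_{\mathsf{out}})^2/q_{\mathsf{in}}\ge C(\log d)/n$ for a large enough constant $C$. With probability $1-O(d^{-10})$, the sign pattern of the top eigenvector of $\Po(AA^\top)$ is $x$ or $-x$.
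\end{corollary}

\begin{proof}
Here $A^\star=\frac12(q_{\mathsf{in}}-q_{\mathsf{out}})xy^\top$, and we take $p=r=\mu=\kappa=B=1$ and $\sigma^2=q_{\mathsf{in}}$. The hypothesis implies $1\ge q_{\mathsf{in}}\ge C(\log d)/n$, so \eqref{eq:spike} holds with $C_{\mathrm r}=1$, and $\Err\le6/C+3/\sqrt C$. By \eqref{eq:claim-row}, the eigenvector differs from $\pm x/\sqrt{d_1}$ by less than $1/\sqrt{d_1}$ in every coordinate.
\end{proof}

\section{Further related work}\label{sec:related}

Diagonal deletion was used for bipartite block models by Florescu and Perkins \cite{FP}. Leave-one-out analysis of eigenvectors was developed in \cite{AFWZ}, among other works, and is surveyed in \cite{CCFM}. It is also used in later studies of heteroskedastic noise \cite{YCF,LWW}. Agterberg, Lubberts and Priebe \cite{ALP} instead expand the spectral projector in a series.

The Neumann series is an established route to entrywise bounds \cite{EKYY,JN,EBW,CTP,CCF}. On this route, the powers of the noise are usually estimated by classifying and counting walks. We borrow from this literature both the series and the device of taking a moment of order inversely proportional to the power. Hariri \cite[Lemma~22]{Har} expands the eigenvector equation of the symmetric dilation in matrix completion, and bounds the signal coefficient by reusing that equation. Our identity \eqref{eq:coef} avoids a condition number in the same way. That work assumes $p\gtrsim\mu r\log d/\min\{d_1,d_2\}$, which excludes the sparse unbalanced regime.

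Comparing moments with those of a simpler random matrix, rather than counting them, is an idea we take from Bandeira and van Handel \cite{BvH}; see also \cite{LvHY}. Those papers compare traces in order to bound spectral norms. The extremal role of two-point laws under variance and magnitude constraints is classical \cite{Hoe}. What we add is the comparison with an uncentered sparse matrix, for which row sums control both the spectral norm and the rows of all powers. We are not aware of an earlier use of this step in eigenvector perturbation.

\section{Analysis}\label{sec:analysis}

\subsection{The perturbation and its scales}\label{sec:setup}

We may assume $c\le1/3$. The last term of \eqref{eq:err} then gives $d\ge d_1\ge3$, so $\log d\ge1$. The first two terms give
\begin{equation}\label{eq:np}
np\ge\mu r\log d .
\end{equation}
We may also assume that $|N_{ij}|\le B$ for all $i,j$. Indeed, in case (b) of Assumption~\ref{as:noise}, replace $N_{ij}$ by $N_{ij}\mathbf 1\{|N_{ij}|\le B\}$. This preserves independence and the zero mean, does not increase the variance, and changes the data with probability at most $c_{\mathrm r}d^{-10}$.

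Let $E:=p^{-1}A-A^\star$. Its entries $E_{ij}=(\delta_{ij}/p-1)A^\star_{ij}+\delta_{ij}N_{ij}/p$ are independent. Set
\[
\alpha^2:=\frac{\mu r\sigma_1^{\star2}}{d_1d_2},\qquad
s^2:=2(1+C_{\mathrm r})\frac{\alpha^2+\sigma^2}{p},\qquad
\rho:=\frac{\log d}{n},\qquad b:=\frac{s}{\sqrt\rho}.
\]
We have $|A^\star_{ij}|\le\alpha$ by the definition of $\mu_0$, and $\rho\le p\le1$ by \eqref{eq:np}. Together with \eqref{eq:spike}, this shows that
\begin{equation}\label{eq:E}
\Ex E_{ij}=0,\qquad
\Ex E_{ij}^2\le\frac{\alpha^2+\sigma^2}{p}\le s^2,\qquad
E_{ij}^2\le\frac{2(\alpha^2+B^2)}{p^2}\le\frac{2(\alpha^2+C_{\mathrm r}\sigma^2)}{p\rho}\le b^2 .
\end{equation}
Our bounds will be stated in terms of
\[
\nu:=\sqrt{\frac{\mu r}{d_1}},\qquad
\eta:=s\sqrt{d_1\log d},\qquad
\tau:=b\rho\sqrt{d_1d_2},\qquad
\zeta:=\tau^2+\|A^\star\|_{2,\infty}^2 .
\]
These scales satisfy
\begin{equation}\label{eq:scales}
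\zeta+\sigma_1^\star\eta\lesssim\sigma_r^{\star2}\Err .
\end{equation}
To see this, divide by $\sigma_r^{\star2}$ and compare with \eqref{eq:err}. Up to constants, $\sigma_1^\star\eta$ gives the second and fourth terms, while $s^2\sqrt{d_1d_2}\log d$ gives the first and third. Next, $\tau^2=\max\{s^2\sqrt{d_1d_2}\log d,\ \eta^2\}$, and $\eta^2/\sigma_r^{\star2}\lesssim\Err^2\le\Err$. Finally, $\|A^\star\|_{2,\infty}^2\le\sigma_1^{\star2}\mu_1r/d_1$ gives the fifth term.

If $p=1$, then $E=N$ and \eqref{eq:E} holds with $\alpha=0$. So \eqref{eq:scales} holds without the first two terms of $\Err$, and the proof below yields Remark~\ref{rem:full}. (If also $\sigma=0$, then $E=0$ and we take any sufficiently small $s>0$.)

\subsection{Key lemmas}

Let $G^\star:=A^\star A^{\star\top}$. Expanding $G=\Po\big((A^\star+E)(A^\star+E)^\top\big)$ gives
\begin{equation}\label{eq:decomp}
G=G^\star+A^\star E^\top+EA^{\star\top}+W,\qquad
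W:=\Po(EE^\top)-\Pd\big(G^\star+2A^\star E^\top\big).
\end{equation}
The two cross terms involve the noise only through $EV^\star$. The first lemma is a routine bound on this matrix; see Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
With probability $1-O(d^{-10})$, we have $\|EV^\star\|\lesssim\eta$ and $\|EV^\star\|_{2,\infty}\lesssim\eta\nu$.
\end{lemma}

The second lemma takes the place of the leave-one-out and leave-two-out analysis. It is proved in Appendix~\ref{app:powers} from \eqref{eq:scalar}.

\begin{lemma}\label{lem:powers}
Let $F:=[\,U^\star,\ \tau^{-1}EV^\star\,]\in\mathbb R^{d_1\times2r}$. There is an absolute constant $K$ such that, with probability $1-O(d^{-10})$,
\[
\|W\|\le K\zeta\qquad\text{and}\qquad\|W^kF\|_{2,\infty}\le K\nu\,(K\zeta)^k\quad\text{for all }k\ge0 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event where both lemmas hold. The rest of the argument is deterministic, and its implied constants do not depend on $c$.

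\subsubsection{Accuracy in the spectral norm}

By \eqref{eq:decomp}, the two lemmas and \eqref{eq:scales},
\[
\|G-G^\star\|\le\|W\|+2\sigma_1^\star\|EV^\star\|\lesssim\sigma_r^{\star2}\Err .
\]
For small $c$ this is at most $\sigma_r^{\star2}/4$. Weyl's inequality gives $|\Lambda_{ii}-\sigma_i^{\star2}|\le\|G-G^\star\|$, so $\Lambda$ is positive definite and $\|\Lambda^{-1}\|\le2/\sigma_r^{\star2}$. (The $r$ largest eigenvalues of $G$ are then also the largest in magnitude.) Since $|\Lambda_{ii}^{1/2}-\sigma_i^\star|\le|\Lambda_{ii}-\sigma_i^{\star2}|/\sigma_r^\star$, we obtain \eqref{eq:claim-spec}.

Substituting \eqref{eq:decomp} into $U=GU\Lambda^{-1}$ gives
\begin{equation}\label{eq:eigen}
U=U^\star M_1+EV^\star M_2+WU\Lambda^{-1},
\end{equation}
where
\[
M_2:=\Sigma^\star U^{\star\top}U\Lambda^{-1},\qquad
M_1:=\Sigma^\star M_2+\Sigma^\star(EV^\star)^\top U\Lambda^{-1}.
\]
To bound these coefficients, use $GU\Lambda^{-1}=U$ once more:
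\begin{equation}\label{eq:coef}
\Sigma^\star M_2=U^{\star\top}G^\star U\Lambda^{-1}=U^{\star\top}U-U^{\star\top}(G-G^\star)U\Lambda^{-1}.
\end{equation}
Thus $\|\Sigma^\star M_2\|\le1+O(\Err)$. The second term of $M_1$ has norm $O(\sigma_1^\star\eta/\sigma_r^{\star2})=O(\Err)$. For small $c$ we conclude that
\begin{equation}\label{eq:M}
\|M_1\|\le2,\qquad\|M_2\|\le2/\sigma_r^\star .
\end{equation}
By \eqref{eq:eigen} and \eqref{eq:scales}, the residual $\Delta:=U-U^\star M_1$ therefore satisfies
\[
\|\Delta\|\lesssim\eta/\sigma_r^\star+\zeta/\sigma_r^{\star2}\lesssim\Err .
\]

The minimizer $R$ is an orthogonal polar factor of $U^\top U^\star$, so $R^\top U^\top U^\star$ is symmetric and positive semidefinite. Its least eigenvalue $\gamma\in[0,1]$ is the least singular value of $U^\top U^\star$. Hence
\begin{equation}\label{eq:rot}
\|UR-U^\star\|^2=2(1-\gamma)\le2(1-\gamma^2)=2\|(I-U^\star U^{\star\top})U\|^2\le2\|\Delta\|^2,
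\end{equation}
where the last step uses $(I-U^\star U^{\star\top})U=(I-U^\star U^{\star\top})\Delta$. This proves \eqref{eq:claim-op}.

\subsubsection{Accuracy in the $\ell_{2,\infty}$ norm}

Let $M\in\mathbb R^{2r\times r}$ consist of $M_1$ stacked above $\tau M_2$, so that \eqref{eq:eigen} reads $U=FM+WU\Lambda^{-1}$. For small $c$, \eqref{eq:scales} gives $\tau\le\sigma_r^\star$ and $2K\zeta/\sigma_r^{\star2}\le1/2$. The first inequality and \eqref{eq:M} imply $\|M\|\le4$. The second implies $\|W\|\|\Lambda^{-1}\|\le1/2$, so we may iterate the equation to get $U=\sum_{k\ge0}W^kFM\Lambda^{-k}$. Equivalently,
\[
\Delta=EV^\star M_2+\sum_{k\ge1}W^kFM\Lambda^{-k}.
\]
The two lemmas, together with \eqref{eq:norms} and \eqref{eq:scales}, now give
\[
\|\Delta\|_{2,\infty}\lesssim\frac{\eta\nu}{\sigma_r^\star}+\nu\sum_{k\ge1}\Big(\frac{2K\zeta}{\sigma_r^{\star2}}\Big)^k\lesssim\nu\,\Err .
\]
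Finally, $UR-U^\star=\Delta R+U^\star(M_1R-I)$. This identity and \eqref{eq:rot} show that $\|M_1R-I\|\le\|UR-U^\star\|+\|\Delta\|\le3\|\Delta\|$. As $\|U^\star\|_{2,\infty}\le\nu$, it follows that
\[
\|UR-U^\star\|_{2,\infty}\le\|\Delta\|_{2,\infty}+3\nu\|\Delta\|\lesssim\nu\,\Err ,
\]
which is \eqref{eq:claim-row}. \qed

\section{Discussion}\label{sec:discussion}

Row sums are a crude tool, and it is worth seeing why they suffice. For the linear term, Lemma~\ref{lem:powers} gives only $\|EV^\star\|_{2,\infty}\lesssim\tau\nu$, which is worse than Lemma~\ref{lem:linear} by a factor $(d/d_1)^{1/4}$. This is why that term is treated separately. Every other term of $\Delta$ contains a factor $W$, which already supplies the required factor $\Err$. For those terms the bound $\tau\le\sigma_r^\star$ is enough.

The method uses the independence of all entries and a single bound on their variances. It would be useful to find similar majorants for uneven variance profiles and for noise that is dependent within rows.

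\appendix

\section{Proofs for key lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tro}. If $X_l$ are independent centered $m_1\times m_2$ matrices with $\|X_l\|\le\beta$, and both $\|\sum_l\Ex X_lX_l^\top\|$ and $\|\sum_l\Ex X_l^\top X_l\|$ are at most $v$, then
\[
\mathbb P\Big\{\Big\|\sum_lX_l\Big\|\ge t\Big\}\le(m_1+m_2)\exp\Big(-\frac{t^2/2}{v+\beta t/3}\Big),\qquad t\ge0 .
\]
For a set $J$ of rows, write $E_{J,:}V^\star=\sum_{i\in J}\sum_jE_{ij}\,e_iV^\star_{j,:}$, where $(e_i)$ is the standard basis of $\mathbb R^J$. By \eqref{eq:E} we may take $v=s^2\max\{r,|J|\}$ and $\beta=b\sqrt{\mu r/d_2}$. So, with probability $1-O(d^{-11})$,
\[
\|E_{J,:}V^\star\|\lesssim\sqrt{v\log d}+\beta\log d
=s\sqrt{\log d}\,\Big(\sqrt{\max\{r,|J|\}}+\sqrt{\mu rn/d_2}\Big).
\]
Here $\mu rn/d_2\le\min\{\mu r,d_1\}$, because $n\le d_2$ and, by \eqref{eq:np}, $\mu rn\le n^2\le d_1d_2$. Apply the bound to the set of all rows and to each single row, and take a union bound. \qed

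\subsection{Proof of Lemma~\ref{lem:powers}}\label{app:powers}

\paragraph{Step 1: replacing the noise by a sparse nonnegative matrix.}
Let $\xi_{ij}$ be independent $\mathsf{Bernoulli}(\rho)$ variables, put $\wt E_{ij}:=b\xi_{ij}$, and define
\[
\wt W:=\Po(\wt E\wt E^\top)+\Pd\big(G^\star+2|A^\star|\wt E^\top\big),\qquad
\wt F:=\big[\,|U^\star|,\ \tau^{-1}\wt E\,|V^\star|\,\big].
\]
For polynomials $f,g$ in $d_1d_2$ variables, say that $g$ \emph{majorizes} $f$ if each coefficient of $g$ is at least the absolute value of the corresponding coefficient of $f$. In that case
\[
\Ex f(E)\le\Ex g(\wt E).
\]
Indeed, the expectation of each monomial factors over the entries by independence, and \eqref{eq:scalar} applies to each factor by \eqref{eq:E} and $\rho=s^2/b^2$.

The entries of $\wt W$ and $\wt F$, as formal polynomials in $\wt E$, majorize the entries of $W$ and $F$ as polynomials in $E$. Majorization is preserved under sums and products. Therefore, for every even $q\ge2$, every $k\ge0$ and every row $i$,
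\begin{equation}\label{eq:compare}
\Ex\operatorname{tr}W^q\le\Ex\operatorname{tr}\wt W^q,\qquad
\Ex\|(W^kF)_{i,:}\|_2^q\le\Ex\|(\wt W^k\wt F)_{i,:}\|_2^q .
\end{equation}

\paragraph{Step 2: bounding row sums.}
If $\xi_j$ are independent $\mathsf{Bernoulli}(\rho)$ variables and $0\le w_j\le w$, then for every integer $m\ge1$,
\begin{equation}\label{eq:binom}
\Big\|\sum_jw_j\xi_j\Big\|_{L^m}\le\rho\sum_jw_j+mw .
\end{equation}
To see this, write the $m$-th moment as $\sum_{j_1,\dots,j_m}w_{j_1}\cdots w_{j_m}\,\rho^{\#\{j_1,\dots,j_m\}}$ and sum over $j_m,\dots,j_1$ in turn. At each stage, the values that repeat an earlier index contribute at most $mw$, and the new values contribute at most $\rho\sum_jw_j$.

Fix a row $i$, write $a:=\|A^\star\|_{2,\infty}$, and put
\[
D:=\sum_j\xi_{ij},\qquad S:=\sum_j|A^\star_{ij}|\,\xi_{ij},\qquad T:=\sum_j\xi_{ij}\sum_{i'\ne i}\xi_{i'j}.
\]
Then
\[
\sum_{i'}\wt W_{ii'}\le b^2T+2bS+a^2,\qquad
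\|\wt F_{i,:}\|_2\le\nu+\frac{bD}{\tau}\sqrt{\frac{\mu r}{d_2}}=\nu\Big(1+\frac{D}{\rho d_2}\Big).
\]
Let $1\le m\le8\log d$ be an integer, and let $\theta:=\rho\sqrt{d_1d_2}=\tau/b$. By the choice of $\rho$, both $\rho d_2$ and $\theta$ are at least $\log d\ge1$. Given the $i$-th row of $(\xi_{ij})$, the variable $T$ is a sum of $(d_1-1)D$ independent $\mathsf{Bernoulli}(\rho)$ variables. This is where diagonal deletion is used. Applying \eqref{eq:binom} three times, the last time conditionally on that row, we find
\begin{align*}
\|D\|_{L^m}&\le\rho d_2+m\le9\rho d_2,\\
\|S\|_{L^m}&\le\rho\sqrt{d_2}\,a+ma\le9\theta a,\\
\|T\|_{L^m}&\le\|\rho d_1D+m\|_{L^m}\le9\theta^2+m\le17\theta^2 .
\end{align*}
So the $i$-th row sum of $\wt W$ has $L^m$ norm at most $17\tau^2+18\tau a+a^2\le26\zeta$, and $\|\wt F_{i,:}\|_2$ has $L^m$ norm at most $10\nu$. Bounding a maximum of $m$-th powers by their sum, we obtain
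\begin{equation}\label{eq:Z}
\Ex Z^m\le2d\cdot26^m\quad(1\le m\le8\log d),\qquad\text{where }
Z:=\max\Big\{\frac{\|\wt W\|_{1,\infty}}{\zeta},\frac{\|\wt F\|_{2,\infty}}{\nu}\Big\}.
\end{equation}

\paragraph{Step 3: combining the two estimates.}
Put $L:=\lceil\log d\rceil\le2\log d$ and $K_0:=26e^7$. For $0\le k<L$, choose
\[
q:=2\Big\lceil\frac{L}{k+1}\Big\rceil,\qquad m:=(k+1)q\in[2L,4L].
\]
By \eqref{eq:norms}, every realization satisfies $\|\wt W^k\wt F\|_{2,\infty}\le Z^{k+1}\zeta^k\nu$. A union bound over the rows, Markov's inequality for the $q$-th moment, \eqref{eq:compare} and \eqref{eq:Z} give
\[
\mathbb P\big\{\|W^kF\|_{2,\infty}>K_0^{k+1}\zeta^k\nu\big\}\le\frac{d_1\,\Ex Z^m}{K_0^m}\le2d^2e^{-7m}\le2d^{-12}.
\]
Since $W$ is symmetric, $\|W\|^{2L}\le\operatorname{tr}W^{2L}$. Moreover, $\operatorname{tr}\wt W^{2L}\le d_1\|\wt W\|_{1,\infty}^{2L}\le d_1(\zeta Z)^{2L}$. In the same way, then,
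\[
\mathbb P\{\|W\|>K_0\zeta\}\le\frac{d_1\,\Ex Z^{2L}}{K_0^{2L}}\le2d^{-12}.
\]
With probability $1-O(d^{-10})$, none of these $L+1$ events occurs. In that case, for $k\ge L$ we have $\sqrt{d_1}\le2^k$, and the bounds on $\|W\|$ and $\|F\|_{2,\infty}$ yield
\[
\|W^kF\|_{2,\infty}\le\|W\|^k\|F\|_{\mathrm F}\le(K_0\zeta)^k\sqrt{d_1}\,K_0\nu\le K_0\nu\,(2K_0\zeta)^k .
\]
The lemma follows with $K=2K_0$. \qed

\end{document}
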